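# Transductive Confidence Machine is universal in polynomial time if and only if prBPP = prP

Claude

*Autonomous unpublished manuscript*

## Abstract

It is known that every predictor whose p-values are valid under the iid assumption can be traded for a Transductive Confidence Machine (TCM, or full conformal predictor) whose p-values are typically not much larger. We ask whether a deterministic polynomial-time predictor can always be traded for a deterministic polynomial-time TCM. Our main result is that this is equivalent to the derandomization conjecture prBPP = prP. Passing from the iid assumption to exchangeability is computationally cheap; the whole difficulty lies in forgetting the order of the training set. Even a very weak form of polynomial-time universality implies circuit lower bounds for NP, and its black-box version is false.

## 1 Introduction

Confidence predictors attach a p-value to each possible label of a new object, and TCM obtains these p-values by ranking examples according to their strangeness. Nouretdinov, Vovk, V'yugin and Gammerman [8] proved that little is lost by using only this recipe: on random data with few classes, the optimal TCM is nearly as good as the optimal predictor valid under the iid assumption. Their optimal predictors are only semicomputable.

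Vovk [12, 13] restated this theorem for specific predictors and found explicit constants. If the given predictor ignores the order of its $l$ training examples, his conversion evaluates it only $l+1$ times. Otherwise one first has to average over $l!$ orderings. The representation of predictors valid under exchangeability in [10] likewise involves all permutations of the data. Many practical algorithms depend on the order, and [8] itself describes the Inductive Confidence Machine (ICM) as giving up invariance in return for speed.

This raises a question that does not seem to have been studied: is TCM still universal when both predictors must run in polynomial time? As in [8], predictors are deterministic. In Section 2 we show that one half of the universality theorem survives. In Section 3 we show that the other half, with a logarithmic loss in p-values, is equivalent to prBPP = prP. Section 4 shows that tolerating a much larger loss does not make the problem easy, and Section 5 lists what remains open.

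## 2 Efficient predictors

Objects are binary strings, $\mathbf X:=\{0,1\}^*$, labels belong to a finite set $\mathbf Y$, and $\mathbf Z:=\mathbf X\times\mathbf Y$. We write $n:=l+1$. A data sequence $\mathbf z=(z_1,\dots,z_n)$, where $z_i=(x_i,y_i)$, consists of $l$ training examples and one test example. Replacing its last label by $y$ gives $\mathbf z^y$. The symbol $\log$ denotes the binary logarithm.

A *predictor* is a function $p$ from data sequences to $[0,1]$; it assigns the p-value $p(\mathbf z^y)$ to the label $y$. It is a *Randomness Predictor* (RP) if
$$P^n\{p\le\delta\}\le\delta$$
for all $n$, all $\delta\in[0,1]$ and all distributions $P$ on $\mathbf Z$. It is an *Exchangeability Predictor* (EP) if this holds for every exchangeable distribution in place of $P^n$. A function of $\mathbf z$ is *invariant* if permuting $z_1,\dots,z_l$ does not change it. An invariant RP is called an IRP.

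The TCM with strangeness measure $A$ is
$$p(\mathbf z):=\frac{\#\{i:\alpha_i\ge\alpha_n\}}{n},\qquad \alpha_i:=A(B_i,z_i),$$
where $B_i$ is the bag of all $z_j$ with $j\ne i$. The ICM with strangeness measure $A$ is
$$p(\mathbf z):=\frac{\#\{i>h:\alpha_i\ge\alpha_n\}}{n-h},\qquad \alpha_i:=A(z_1,\dots,z_h;z_i),$$
where we always take $h:=\lfloor l/2\rfloor$. Here, as in [11], $A$ may depend on the order of $z_1,\dots,z_h$. Both kinds of machine are EPs, and every TCM is an IRP.

A predictor is *efficient* if it is rational-valued and computable by a deterministic algorithm in time polynomial in the total length of the data. For a TCM or an ICM we require this of $A$.

Let $\epsilon\in[0,1)$ be rational, and set $\Lambda:=\min\{1/\epsilon,\,1+2\ln n\}$, with $1/0:=\infty$. We say that $q$ *$\epsilon$-matches* $p$ if, for all $l$, all $P$ and all $t\in(0,n]$,
$$P^n\left\{\exists y:\ q(\mathbf z^y)>t\,p(\mathbf z^y)^{1-\epsilon}\right\}\le\frac{7\,|\mathbf Y|\,\Lambda}{t}.\tag{1}$$
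For $\epsilon>0$ this is the kind of guarantee studied in [8, 13]. For $\epsilon=0$ it says that p-values typically grow by a factor of $O(|\mathbf Y|\log n)$.

**Proposition 1** *Every efficient RP is $\epsilon$-matched by an efficient EP. Every efficient IRP is $\epsilon$-matched by an efficient TCM.*

The second statement is essentially in [13]. We derive both from a lemma that will be needed again. Its proof uses the corruption of labels from [8], in the quantitative form of [13]. Ranking over cyclic shifts is a familiar device; see, e.g., [3].

Given an RP $p$, put
$$f(v):=\min\{\lceil v^{\epsilon-1}\rceil,n^2\},\qquad f(0):=n^2,\qquad F:=f\circ p.$$
Let $\sigma$ be the cyclic shift of $\mathbf Z^n$.

**Lemma 1** *Let $a$ be either $F$ or the average of $F$ over the $l!$ orderings of the training set, and let $a\le\hat a\le a+1$. Then*
$$q(\mathbf z):=\tfrac1n\,\#\{j\in\{1,\dots,n\}:\hat a(\sigma^j\mathbf z)\ge\hat a(\mathbf z)\}$$
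*is an EP that $\epsilon$-matches $p$. If $\hat a$ is invariant, $q$ is the TCM with strangeness measure $\hat a$.*

**Proof** Under exchangeability the $n$ shifts of $\mathbf z$ have the same distribution, and at most $\delta n$ of them have $q\le\delta$. So $q$ is an EP. The last assertion is immediate from the definition of a TCM.

Set $G(\mathbf z):=\frac1n\sum_j a(\sigma^j\mathbf z)$. Then $q\le(G+1)/a$, and so $qF\le(G+1)F/a$. Writing $\mathbb E$ for expectation under $P^n$, we obtain, for each $y$,
$$\mathbb E\,(qF)(\mathbf z^y)\le\mathbb E\,G(\mathbf z^y)+1.\tag{2}$$
This is clear if $a=F$. In the other case $G$ and $a$ are invariant, and $F/a$ averages to 1 over the orderings of the training set.

Since $f$ is non-increasing and $p$ is an RP, every distribution $Q$ on $\mathbf Z$ satisfies
$$\int G\,dQ^n=\int F\,dQ^n\le\int_0^1f(v)\,dv\le1+\Lambda\le2\Lambda.$$
Let $\tilde P$ draw an object as $P$ does and give it a uniformly random label. Take $Q:=(1-\frac1n)P+\frac1n\tilde P$, expand $Q^n$, and keep the $n$ terms containing exactly one factor $\tilde P$. As $G$ is unchanged by shifts,
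$$2\Lambda\ge\Bigl(1-\frac1n\Bigr)^{n-1}\int G\,d(P^l\times\tilde P)\ge\frac1{e|\mathbf Y|}\sum_y\mathbb E\,G(\mathbf z^y).$$
Together with (2), this gives $\mathbb E\sum_y(qF)(\mathbf z^y)\le(2e\Lambda+1)|\mathbf Y|\le7|\mathbf Y|\Lambda$.

Suppose $q>tp^{1-\epsilon}$ at some sequence. Either $F=n^2$ there, so that $qF\ge n\ge t$, or $F\ge p^{\epsilon-1}$, so that $qF>t$. Markov's inequality now gives (1). ∎

Proposition 1 is the case $\hat a=a=F$.

## 3 From Randomness Predictors to TCM in polynomial time

For a Boolean circuit $C$ with $r$ inputs and size $N\ge r$, let $\mu(C)$ be the fraction of inputs it accepts. We use two standard promise problems:

- CAPP: distinguish $\mu(C)\ge2/3$ (answer "high") from $\mu(C)\le1/3$ (answer "low");
- GapSAT: distinguish $\mu(C)\ge1/4$ from $\mu(C)=0$.

The conjecture prBPP = prP says that CAPP has a polynomial-time algorithm. All algorithms below are deterministic and obey their time bounds even on inputs violating the promise.

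One particular ICM, with $\mathbf Y=\{0,1\}$, turns out to be the hardest predictor to match. It reads each object as a triple $(D,u,\xi)$ consisting of a circuit, an index and a binary string. Its strangeness measure is
$$A\bigl(z_1,\dots,z_h;((D,u,\xi),y)\bigr):=D(\xi_1\xi_2\cdots\xi_h,\,u,\,y)\in\{0,1\},$$
where $\xi_i$ is the third component of $x_i$; on ill-formed data $A:=0$. We denote this efficient ICM by $p^*$.

For binary labels, the *power* of a predictor $q$ at level $\delta$ is its probability of rejecting the false label:
$$\pi_l(q,P,\delta):=P^n\{q(\mathbf z^{1-y_n})\le\delta\}.$$
Call $P$ *$l$-easy* if $\pi_l(p^*,P,2/l)\ge0.99$.

**Proposition 2** *The following are equivalent.*

*(a) prBPP = prP.*

*(b) For every finite $\mathbf Y$ and rational $\epsilon\in[0,1)$, every efficient RP is $\epsilon$-matched by an efficient TCM.*

*(c) For $\mathbf Y=\{0,1\}$, there are an efficient IRP $q$ and a constant $K$ such that $\pi_l(q,P,K(\log l)/l)\ge3/4$ for all large $l$ and all $l$-easy $P$.*

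We discuss the statement before proving it. In [8] universality is split into two steps, one related to de Finetti's theorem and the other to the invariance principle. By Proposition 1 the first step can always be taken in polynomial time. By Proposition 2 the second is as hard as derandomization in general. It stays that hard if we start from a single ICM and accept any IRP as the result. If, on the other hand, that one ICM can be 0-matched by an efficient IRP, then every efficient RP can be 0-matched by an efficient TCM.

The order of an iid sample is a source of random bits, and $p^*$ uses it as one. (Drawing random bits from the input is an old idea; cf. [5].) This observation alone does not prove the proposition, for two reasons. First, to run a predictor we must supply training labels, and these are the very answers we would like to compute. We therefore use the predictor only to *refute* candidate answers. Second, the training bag is itself random. We remove this remaining randomness by applying the predictor a second time, to much shorter sequences.

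**Proof of (a) ⇒ (b) ⇒ (c)** Assume (a), and let $a\in[1,n^2]$ be the average in Lemma 1. Sort the training set. For each $j=0,\dots,2n^2$, build a polynomial-size circuit that evaluates $F$ on $O(n^4)$ nearly uniform orderings of the sorted set and compares the mean with $j/2+1/4$. It accepts with probability at least $2/3$ if $a\ge(j+1)/2$, and at most $1/3$ if $a\le j/2$.

Let $j$ be the first index for which the CAPP algorithm answers "low". Then $(j-1)/2<a<(j+1)/2$. Hence $\hat a:=(j+1)/2$ lies in $[a,a+1]$; it is invariant and computable in polynomial time. Lemma 1 gives (b).

Now apply (b) to $p^*$, with $\epsilon=0$ and $t=70\Lambda$, which is at most $n$ for large $l$. On an $l$-easy distribution the resulting TCM has power at least $0.99-0.2$ at level $140(1+2\ln n)/l$. This gives (c). ∎

The rest of the section proves (c) ⇒ (a). We use two families $(P_\theta)_{\theta\in\Theta}$ of distributions of triples $(u,\xi,y)$, where $u\in[T]:=\{1,\dots,T\}$ and $\xi$ is uniform on $\{0,1\}^b$. The second family will be needed in Section 4.

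*The sparse family.* Let $1\le k\le l/400$, $T:=400k$ and $b:=1$. For $S\subseteq[T]$ with $|S|\le k+1$, define $P_S$ as follows:

- the pair $(u,y)=(v,1)$ has probability $1/n$ for each $v\in S$;
- the pair $(u,y)=(v,0)$ has probability $(1-|S|/n)/T$ for each $v\in[T]$;
- $\xi$ is an independent fair bit.

The set $\Theta$ consists of the $k$-element subsets of $[T]$.

*The dense family.* Let $T:=2^b$ and $\Theta:=\{0,1\}^T$. Under $P_\theta$ the index $u$ is uniform, $\xi$ is its $b$-bit code, and $y=\theta_u$.

For a circuit $D$, let $P^D_\theta$ be the distribution of the example $((D,u,\xi),y)$. The next lemma says that no valid predictor is powerful on a whole family.

**Lemma 2** *For every RP $q$, circuit $D$ and level $\delta$, some $\theta\in\Theta$ satisfies*
$$\pi_l(q,P^D_\theta,\delta)\le\begin{cases}0.005+3n\delta/k&\text{for the sparse family,}\\ \delta+l/T&\text{for the dense family.}\end{cases}$$

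**Proof** Consider the sparse family. For $S\in\Theta$ and $u\notin S$, let $\rho(S,u)$ be the probability that $q\le\delta$ when the training set is drawn from $P_S^D$ and the last example is $((D,u,\xi),1)$ with a fair bit $\xi$.

Under $P_S$, the event that $y=0$ and $u\notin S$ has probability
$$(1-k/n)(1-k/T)\ge0.995,\tag{3}$$
and given this event $u$ is uniform outside $S$. So $\pi_l(q,P_S^D,\delta)$ is at most $0.005$ plus the average of $\rho(S,u)$ over $u\notin S$.

Let $|S'|=k+1$ and $u\in S'$. Then $P_{S'}\ge(1-\frac1{n-k})P_{S'\setminus\{u\}}$ pointwise, and
$$\Bigl(1-\frac1{n-k}\Bigr)^l\ge e^{-l/(l-k)}>\frac13.$$
The validity of $q$ under $P^D_{S'}$ therefore gives
$$\delta\ge\frac1{3n}\sum_{u\in S'}\rho(S'\setminus\{u\},u).$$
Averaging over $S'$, we see that the mean of $\rho(S,u)$ over all pairs with $u\notin S$ is at most $3n\delta/(k+1)$. This proves the first bound.

For the dense family, draw $\theta$ uniformly at random. The test index occurs among the training indices with probability at most $l/T$. Given indices for which it does not, flipping the last label preserves the distribution of the data. So the mean power is at most $l/T$ plus the mean of $(P_\theta^D)^n\{q\le\delta\}$, and the latter is at most $\delta$. ∎

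Let $R$ be a circuit mapping $\{0,1\}^{3r}$ to $\Theta$, whose elements we write as $T$-bit strings. Call $\theta$ *dominant* if $R$ outputs it on at least a fraction $0.995$ of its inputs. An *eliminator* is an algorithm that, given any such $R$, returns an element of $\Theta$ that is not dominant.

Put $g_\theta(u,y):=1$ if the pair $(u,y)$ has $P_\theta$-probability zero, and $g_\theta(u,y):=0$ otherwise. Assuming $bh\ge3r$, associate with $R$ the circuit
$$D(s,u,y):=g_{R(s)}(u,y),\qquad s\in\{0,1\}^{bh},\tag{4}$$
in which $R$ reads the first $3r$ bits of $s$.

**Lemma 3** *In either family, if $\theta$ is dominant for $R$ and $D$ is given by (4), then $P_\theta^D$ is $l$-easy.*

**Proof** The string $\xi_1\cdots\xi_h$ is uniform, so $R$ maps it to $\theta$ with probability at least $0.995$. Also $g_\theta(u_n,1-y_n)=1$ with probability at least $0.995$: this is (3) for the sparse family, and it is certain for the dense one. If both events occur, the examples $z_{h+1},\dots,z_l$ have strangeness 0 and the falsely labelled test example has strangeness 1. Its p-value is then $1/(n-h)<2/l$. ∎

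Thus a candidate $\theta$ on which a good predictor has low power cannot be dominant. Invariance makes the power comparatively cheap to compute. If $q$ is invariant and $P$ has $W$ atoms, then $\pi_l(q,P,\delta)$ is a sum, with multinomial weights, over pairs consisting of a training bag and a test example. The number of these pairs is
$$W\binom{l+W-1}{l}\le W\min\{n^W,\,2^{l+W}\}.\tag{5}$$

Next we show that refuting one candidate at a time is enough. The proof combines the pruning of lists used for membership comparable sets [1, 9] with the search by conditional probabilities in [4].

**Lemma 4** *Let $H:=|\Theta|$ satisfy $2\le H\le2^{o(r)}$. For large $r$, GapSAT can be solved in time $(NH)^{O(1)}$ with at most $rH$ calls to an eliminator, each on a circuit of size $(NH)^{O(1)}$.*

**Proof** For a string $v$ of length at most $r$, let $\mu(v)$ be the fraction of its extensions to length $r$ that the given circuit $C$ accepts. Put $\eta:=1/(8rH)$ and $M:=200H/\eta^2$. For large $r$ we have $M\le2^r$.

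We keep a list of strings, initially containing only the empty string. In each of $r$ rounds we replace every $v$ by $v0$ and $v1$, and then delete strings one at a time until fewer than $H$ remain. There are at most $rH$ deletions in all.

To make a deletion, take $H$ members of the list and name them $v_\theta$, $\theta\in\Theta$. Build the following circuit $R$. From its $3r$ input bits it forms an $r\times r$ Toeplitz matrix $L$ and a vector $w_0$ over $\mathbb F_2$. As $w$ ranges over $M$ fixed distinct vectors, the strings $Lw+w_0$ are uniform and pairwise independent. For each $\theta$, the circuit overwrites the beginning of these strings with $v_\theta$ and finds the frequency with which $C$ accepts them. It outputs a $\theta$ with the highest frequency. We give $R$ to the eliminator and delete the string whose name it returns.

By Chebyshev's inequality, each frequency differs from its $\mu(v_\theta)$ by $\eta/2$ or more with probability at most $1/(M\eta^2)=1/(200H)$. So if some $\mu(v_\theta)$ exceeds the other $H-1$ values by at least $\eta$, then $\theta$ is dominant and $v_\theta$ is not deleted. A deletion therefore lowers the maximum of $\mu$ over the list by at most $\eta$. Extending the strings does not lower it.

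The final list consists of strings of length $r$, and its maximum is at least $\mu(C)-1/8$. If $\mu(C)\ge1/4$, the list contains an accepted input; if $\mu(C)=0$, it does not. ∎

The last ingredient is the known passage from one-sided to two-sided error [2, 6]. We repeat the proof because we need to control the number of inputs.

**Lemma 5** *Let $\varphi(r)=0$ or $\varphi(r)=\log^2r$. If GapSAT can be solved in time $(N2^{\varphi(r)})^{O(1)}$, then so can CAPP.*

**Proof** The majority of $O(\log r)$ independent copies of $C$ is a circuit $C'$ with $m=O(r\log r)$ inputs and error at most $1/(2m)$. For $\mathbf v=(v_1,\dots,v_m)$ with $v_i\in\{0,1\}^m$, let $C_{\mathbf v}$ accept $w$ when $C'$ rejects all the strings $w\oplus v_i$.

If $\mu(C)\le1/3$, then $\mu(C_{\mathbf v})\ge1/2$ for every $\mathbf v$. If $\mu(C)\ge2/3$, then $\mu(C_{\mathbf v})=0$ for all but a fraction $2^m(2m)^{-m}\le1/2$ of the $\mathbf v$.

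Let $C^*$ be a circuit accepting $\mathbf v$ when the GapSAT algorithm declares that $\mu(C_{\mathbf v})=0$. Then $\mu(C^*)=0$ in the first case and $\mu(C^*)\ge1/2$ in the second, so a run of the GapSAT algorithm on $C^*$ tells the cases apart. The circuit $C^*$ has $m^2$ inputs and can be built in time $(N2^{\varphi(m)})^{O(1)}$. It remains to note that $\varphi(m^2)=O(\varphi(r))$. ∎

**Proof of (c) ⇒ (a)** We may assume that $K$ is a positive integer and that $r$ is large, since small $r$ can be handled by exhaustive search. Use the sparse family with
$$l:=6r,\qquad\delta:=K\lceil\log l\rceil/l,\qquad k:=25K\lceil\log l\rceil.$$
Then $bh=3r$ and $H\le2^T=r^{O(1)}$, and each $P_\theta$ has $W\le4T=O(\log r)$ atoms. Given a circuit $R$ of size $|R|$, form $D$ by (4) and write $\pi(\theta):=\pi_l(q,P^D_\theta,\delta)$. By Lemma 2, Lemma 3 and (c),
$$\min_\theta\pi(\theta)\le\tfrac14,\qquad\text{and}\qquad\pi(\theta)\ge\tfrac34\ \text{ if $\theta$ is dominant.}\tag{6}$$

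*First pass.* By (5), all the numbers $\pi(\theta)$ can be computed exactly in time $(|R|\,2^{\log^2r})^{O(1)}$. By (6), returning a minimizer is an eliminator. Lemmas 4 and 5 now give an algorithm $\mathcal B$ that solves CAPP in time $(N2^{\log^2r})^{O(1)}$.

*Second pass.* We use $\mathcal B$ to speed up the eliminator. A training bag from $P^D_\theta$ can be sampled by drawing its $W$ multiplicities in turn from their conditional binomial distributions. One more draw gives the test example.

Each of these $W+1$ draws has at most $n$ outcomes, whose probabilities are rational and computable in time $r^{O(1)}$. By inverting the distribution function, we can simulate it from $\lceil\log(12n(W+1))\rceil$ random bits with total variation error at most $1/(12(W+1))$. Altogether we use $O(\log^2r)$ bits and make an error of at most $1/12$.

Let $C_\theta$ be the circuit that samples in this way, lists the bag in a fixed order, flips the test label, and accepts if $q\le\delta$. It has size $|R|^{O(1)}$ and $O(\log^2r)$ inputs. Since $q$ is invariant,
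$$|\mu(C_\theta)-\pi(\theta)|\le1/12.$$
By (6), $\mathcal B$ answers "low" on at least one $C_\theta$, and it answers "high" whenever $\theta$ is dominant. Returning the first $\theta$ with the answer "low" is therefore an eliminator. Its running time is
$$H\cdot\bigl(|R|\,2^{(\log\log r)^2}\bigr)^{O(1)}=|R|^{O(1)}.$$
By Lemma 4, GapSAT can be solved in polynomial time. By Lemma 5, so can CAPP. ∎

## 4 From weak universality to lower bounds

Condition (c) tolerates only a logarithmic loss, so one may hope that a cruder universality theorem is easier to prove. Rejecting labels at random gives power $\delta$ at level $\delta$. We now ask only for a constant advantage over this trivial method.

**Proposition 3** *Suppose there are an efficient IRP $q$ and constants $0<\delta<\beta\le1$ such that $\pi_l(q,P,\delta)\ge\beta$ for all large $l$ and all $l$-easy $P$. Then GapSAT can be solved in time $2^{O(r/\log r)}N^{O(1)}$. Consequently, for every $c$, some language in NP has no circuits of size $m^c$, where $m$ is the input length.*

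For example, it would suffice to reject the false label at the 5% level in 6% of cases, on distributions where $p^*$ rejects it at level $2/l$ in 99% of cases. The hypothesis follows if an efficient TCM $\epsilon$-matches $p^*$ for any one $\epsilon<1$. More generally, it follows from any bound in the style of [8, Proposition 2] that forces the TCM's p-values to zero together with those of $p^*$ on random data.

**Proof** Increasing $\delta$ slightly, assume that it is rational. Use the dense family with $l:=2\lceil6r/\log r\rceil$, taking for $T$ the least power of 2 that is at least $2l/(\beta-\delta)$. For large $r$ we have $T\ge\sqrt r$, and so $bh\ge3r$. Also $H=2^T=2^{O(r/\log r)}$.

Given $R$, form $D$ by (4) and compute $\pi_l(q,P_\theta^D,\delta)$ for every $\theta$. By (5) this takes time $2^{O(l)}|R|^{O(1)}$. By Lemma 2 some $\theta$ has power below $\beta$, and by Lemma 3 such a $\theta$ is not dominant. We have an eliminator, and Lemma 4 gives the stated running time.

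For the consequence we use the following theorem of Murray and Williams [7]. If, for some $\gamma\in(0,1)$, GapSAT for circuits with $r$ inputs and size $2^{\gamma r}$ can be solved in time $O(2^{(1-\gamma)r})$, then for every $c$ some language in NP has no circuits of size $m^c$. Our algorithm meets this condition for all sufficiently small $\gamma$. ∎

For conversions that do not inspect the code of the given predictor, the answer is negative unconditionally. Let $\mathbf Y=\{0,1\}$. A *symmetrizer* is a deterministic procedure that, given oracle access to the strangeness measure $A$ of any ICM, computes an IRP $q^A$. One call, which models one training run, submits a sequence $s$ of examples and receives the whole function $A(s;\cdot)$. Other computation is free. Averaging over all orderings as in Lemma 1 takes at most $n!\le n^l$ calls.

**Proposition 4** *Suppose a symmetrizer makes at most $l^{l/3}$ calls on each data sequence of length $l+1$. For all $\delta,\kappa\in(0,1)$ and all large $l$, there are an ICM $p$, with strangeness measure $A$, and a distribution $P$ such that*
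$$\pi_l(p,P,2/l)\ge1-\kappa\qquad\text{and}\qquad\pi_l(q^A,P,\delta)\le\delta+\kappa.$$

**Proof** Use the dense family with any fixed $D$, taking for $T$ the least power of 2 that is at least $l/\kappa$. Let $\mathbf Z_0$ be the set of the $2T$ examples occurring in this family, and let $A_0\equiv0$. By Lemma 2, some $P=P^D_\theta$ satisfies $\pi_l(q^{A_0},P,\delta)\le\delta+\kappa$.

For each training bag and last example over $\mathbf Z_0$, fix one ordering of the bag and run the symmetrizer on it with oracle $A_0$. By the count in (5), there are $2^{O(l)}$ runs. Let $E$ be the set of all sequences submitted in them, so that $|E|\le2^{O(l)}l^{l/3}$.

For $s\in\mathbf Z_0^h\setminus E$ and $z\in\mathbf Z_0$, let $A(s;z):=1$ if $z$ has index $u$ and label $1-\theta_u$. In all other cases let $A:=0$. The runs above are unchanged when $A$ replaces $A_0$. Since $q^A$ and $q^{A_0}$ are both invariant, they agree on the whole of $\mathbf Z_0^n$. This gives the second inequality.

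The ICM assigns the false label the p-value $1/(n-h)<2/l$ unless $(z_1,\dots,z_h)\in E$. That event has probability at most
$$|E|\,T^{-h}\le2^{O(l)}\,l^{\,l/3-(l-1)/2},$$
which tends to 0. ∎

## 5 Future research

The following questions are left open.

- The equivalence in Proposition 2 relies on the case $\epsilon=0$, which keeps the number of candidates polynomial. From $\epsilon$-matching with a fixed $\epsilon>0$ we have derived only Proposition 3. Does it also imply prBPP = prP?
- The second pass, and the proof of Proposition 3, use objects whose length is not polynomially bounded in $l$. Does the equivalence hold when objects are short?
- The strangeness measure of $p^*$ depends on the order of $z_1,\dots,z_h$. Can an efficient ICM that uses only the bag of these examples be matched by an efficient TCM without any complexity assumption?
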